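\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ki}{\mathcal{K}_\infty}
\newcommand{\Id}{\mathcal{I}_d}

\begin{document}

\begin{abstract}
This paper revisits the $\max$ small-gain theorem of Lavaei, Soudjani, and Zamani, which assembles a stochastic simulation function for a network from those of its $N$ subsystems. The theorem cannot be proved as stated, because it is false for both infinite and finite abstractions. In the first part of the paper, we give one short proof of a corrected theorem covering both kinds of abstraction. If the subsystem inequalities hold almost surely, and not just in expectation, the original conclusion holds with the original constants and without any concavity assumption. If they hold in $L^p$, $1\le p<\infty$, and each inverse scaling function is concave, the network inequality holds with an extra factor $N^{1/p}$, which is optimal. We verify the almost-sure hypothesis, under a matrix inequality, for slope-restricted systems that share an additive noise with their abstractions. In the second part, we give counterexamples to the original statement with two scalar subsystems and bounded independent noises. In one of them, the network admits no stochastic simulation function of any form. Two case studies with $1000$ subsystems illustrate the failure and the repair.
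\end{abstract}

\title[Max Small-Gain Composition of Stochastic Abstractions]{Max Small-Gain Composition of Stochastic Abstractions: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
An \emph{abstraction} of a control system is a smaller model, of lower dimension or with finitely many states, on which a controller is easier to design. A \emph{stochastic simulation function} bounds the output error incurred when that controller is transferred to the original system. For a large network, one would like to obtain such a function from functions $S_1,\dots,S_N$ found separately for the subsystems.

The main result of \cite{LSZ20} asserts that, under a cyclic small-gain condition and a concavity assumption, $V=\max_i\sigma_i^{-1}(S_i)$ is such a function, where the $\sigma_i$ are scaling functions. It is stated as Theorem 5.3 for infinite abstractions and as Theorem 6.2 for finite ones (we follow the numbering of the arXiv version). In both proofs, the decay estimate begins with
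\begin{equation}\label{eq:wrong}
\EE\Big[\max_i\sigma_i^{-1}(S_i^+)\Big]\le\max_i\sigma_i^{-1}\big(\EE[S_i^+]\big),
\end{equation}
where $S_i^+$ is the value of $S_i$ after one transition. This step is attributed to Jensen's inequality. However, when the $\sigma_i$ are identities, Jensen's inequality gives the opposite direction, since the maximum is convex.

No other argument can close this gap. Consider
\[
x_i(k+1)=\varsigma_i(k)\max\{x_1(k),x_2(k)\},\qquad i=1,2,
\]
with independent noises uniform on $[0,1.8]$. Every gain equals $0.9$ in expectation, so the small-gain condition holds. Yet $\max\{x_1,x_2\}$ tends to infinity almost surely from every positive initial state, and this excludes any simulation function from the network to itself (Theorem~\ref{thm:inf}). The statement for finite abstractions also fails (Theorem~\ref{thm:fin}).

We therefore do \emph{not} prove the theorem of \cite{LSZ20} at its stated strength. We disprove it, and prove a corrected version (Theorem~\ref{thm:main}) by a short argument that treats infinite and finite abstractions together. When the subsystem inequalities hold almost surely, we recover the conclusion of \cite{LSZ20} unchanged. When they hold in $L^p$ and each $\sigma_i^{-1}$ is concave, we lose a factor $N^{1/p}$ that cannot be reduced. The quadratic constructions of \cite{LSZ20}, with two misprints corrected, satisfy the almost-sure hypothesis (Proposition~\ref{prop:class}).

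{\bf Related literature.} The closest valid result is the theorem of Swikir and Zamani \cite[Theorem 2.4]{SZ19} for non-stochastic networks, which builds on the $\max$-type Lyapunov functions of \cite{DRW10}. The almost-sure case of Theorem~\ref{thm:main} is in substance their theorem applied to each value of the noise, and for that case we claim only a shorter derivation. The arguments in \cite{SZ19,LSZ20} carry nested maxima through long chains of inequalities and use two comparison lemmas for quantized signals. Here we fix the target level $r$ first and bound each $S_i^+$ by $\sigma_i(r)$ directly. Quantization then needs a single inequality, of the same type as \cite[Lemma 2.2]{SZ19}.

Weighted sums of the $S_i$ are used in \cite{LSMZ17}. Sums commute with expectation, so our objection does not apply to them. Moment guarantees for networks are obtained by a different method in \cite{SASJS26}. An appeal to Jensen's inequality similar to \eqref{eq:wrong} is made for barrier certificates in \cite{ALZ21}; we have not examined its consequences there. We know of no earlier counterexample to the theorem of \cite{LSZ20}.

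\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation}
We write $\Vert\cdot\Vert$ for the infinity norm, $\Vert\cdot\Vert_2$ for the Euclidean norm and its induced matrix norm, and $\Vert Z\Vert_{L^p}$ for the $L^p$ norm of a random variable. The class $\Ki$ consists of the increasing bijections of $\R_{\ge0}$, and $\Id$ is the identity. The relation $\kappa<\Id$ means $\kappa(s)<s$ for all $s>0$. All sets and maps are Borel.

\subsection{Systems}
As in \cite{LSZ20}, a discrete-time stochastic control system is a tuple $\Sigma=(X,U,W,\varsigma,f,Y,h)$ with dynamics
\[
x(k+1)=f(x(k),\nu(k),w(k),\varsigma(k)),\qquad y(k)=h(x(k)).
\]
The state $x\in X$, external input $\nu\in U$, internal input $w\in W$, and output $y\in Y$ range over subsets of Euclidean spaces. The noise is i.i.d., and $\varsigma(k)$ is independent of all states and inputs up to time $k$. An abstraction is a second system $\widehat\Sigma=(\hat X,\hat U,\hat W,\varsigma,\hat f,\hat Y,\hat h)$, driven by the same noise, with $\hat W\subseteq W$ and $\hat Y\subseteq Y$. It is \emph{finite} if $\hat X,\hat U,\hat W$ are finite.

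\section{Stochastic (Pseudo-)Simulation Functions}
For $S:X\times\hat X\to\R_{\ge0}$ and fixed states and inputs, put
\[
S^+:=S\big(f(x,\nu,w,\varsigma),\hat f(\hat x,\hat\nu,\hat w,\varsigma)\big).
\]
Only the noise is random in this expression.

\begin{definition}\label{def:spsf}
Let $1\le p\le\infty$. The function $S$ is a stochastic pseudo-simulation function (SPSF) of order $p$ from $\widehat\Sigma$ to $\Sigma$ if the following holds for some $\alpha,\kappa\in\Ki$ with $\kappa<\Id$, some $\rho_{\mathrm{int}},\rho_{\mathrm{ext}}\in\Ki\cup\{0\}$, and some $\psi\ge0$. For all $x,\hat x$,
\begin{equation}\label{eq:lower}
\alpha(\Vert h(x)-\hat h(\hat x)\Vert)\le S(x,\hat x),
\end{equation}
and for all $x,\hat x,\hat\nu,\hat w$ there is $\nu$ such that, for all $w$,
\begin{equation}\label{eq:decay}
\Vert S^+\Vert_{L^p}\le\max\big\{\kappa(S(x,\hat x)),\rho_{\mathrm{int}}(\Vert w-\hat w\Vert),\rho_{\mathrm{ext}}(\Vert\hat\nu\Vert),\psi\big\}.
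\end{equation}
For systems without internal inputs, we drop $\rho_{\mathrm{int}}$ and speak of a stochastic simulation function (SSF) of order $p$. If no order is named, it is $1$.
\end{definition}

Order $p$ implies order $1$ with the same data, and order $\infty$ means that the bound on $S^+$ holds almost surely. Order $1$ is the notion of \cite{LSZ20}, except that we let the \emph{interface} $\nu$ depend on $\hat w$, as in \cite{LSMZ17}. This only weakens the hypothesis of our positive theorem. It has no effect on the counterexamples, where $U=\{0\}$.

Order $\infty$ gives the following stochastic version of \cite[Proposition 1.4]{SZ19}.

\begin{proposition}\label{prop:traj}
Let $V$ be an SSF of order $\infty$ with a measurable interface, and let $\Vert\hat\nu(k)\Vert\le\bar\nu$ for all $k$. If $\Sigma$ is driven through the interface, then almost surely
\[
\sup_{k\ge0}\Vert y(k)-\hat y(k)\Vert\le\alpha^{-1}\big(\max\{V(x(0),\hat x(0)),\rho_{\mathrm{ext}}(\bar\nu),\psi\}\big).
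\]
\end{proposition}
The proofs of all propositions and theorems are collected in the Appendix.

\section{Interconnected Stochastic Control Systems}
Let $\Sigma_1,\dots,\Sigma_N$ have internal inputs $w_i=(w_{ij})_{j\ne i}$ and outputs $h_i=(h_{ij})_{j=1}^N$. Their interconnection $\Sigma$ is obtained by setting $w_{ij}=h_{ji}(x_j)$. It has state $x=(x_i)_i$, input $\nu=(\nu_i)_i$, noise $\varsigma=(\varsigma_i)_i$, and output $h(x)=(h_{ii}(x_i))_i$.

The abstractions $\widehat\Sigma_i$ are connected into $\widehat\Sigma$ in the same way, except that $\hat w_{ij}$ may be a quantized value of $\hat h_{ji}(\hat x_j)$. We use only that
\begin{equation}\label{eq:mu}
\Vert\hat w_{ij}-\hat h_{ji}(\hat x_j)\Vert\le\mu_i,\qquad j\ne i,
\end{equation}
for constants $\mu_i\ge0$. For the infinite abstractions of \cite{LSZ20}, $\mu_i=0$.

\section{Compositional (In)Finite Abstractions for Interconnected Systems}\label{sec:main}
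Let $S_i$ be an SPSF from $\widehat\Sigma_i$ to $\Sigma_i$ with data $\alpha_i,\kappa_i,\rho_{\mathrm{int}i},\rho_{\mathrm{ext}i},\psi_i$. Choose $\chi_i\in\Ki\cup\{0\}$ and $\Lambda_i\ge0$ such that
\begin{equation}\label{eq:chi}
\max\{\rho_{\mathrm{int}i}(s+\mu_i),\psi_i\}\le\max\{\chi_i(s),\Lambda_i\},\qquad s\ge0.
\end{equation}
The two settings of \cite{LSZ20} correspond to the following choices.
\begin{itemize}
\item[(a)] If $\mu_i=0$, take $\chi_i=\rho_{\mathrm{int}i}$ and $\Lambda_i=\psi_i$.
\item[(b)] In general, fix $\tilde\delta_f,\bar\lambda\in\Ki$ with $\bar\lambda-\Id\in\Ki$, put $t_i=(\bar\lambda-\Id)^{-1}(\mu_i)$, and take
\[
\chi_i=(\Id+\tilde\delta_f)\circ\rho_{\mathrm{int}i}\circ\bar\lambda,\qquad
\Lambda_i=(\Id+\tilde\delta_f^{-1})\big(\rho_{\mathrm{int}i}(\bar\lambda(t_i))+\psi_i\big).
\]
\end{itemize}
Choice (b) satisfies \eqref{eq:chi} because $t=\max\{s,t_i\}$ gives $s+\mu_i\le t+(\bar\lambda-\Id)(t)=\bar\lambda(t)$. The same line shows that $\tilde\delta_f$ is unnecessary: the smaller pair $\chi_i=\rho_{\mathrm{int}i}\circ\bar\lambda$, $\Lambda_i=\max\{\chi_i(t_i),\psi_i\}$ also works.

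\begin{assumption}\label{as:sg}
With $\kappa_{ii}:=\kappa_i$ and $\kappa_{ij}:=\chi_i\circ\alpha_j^{-1}$ for $i\ne j$, there are $\sigma_1,\dots,\sigma_N\in\Ki$ such that
\[
\kappa:=\max_{i,j}\sigma_i^{-1}\circ\kappa_{ij}\circ\sigma_j<\Id .
\]
\end{assumption}

Such $\sigma_i$ are part of the data of both theorems in \cite{LSZ20}. They are obtained there, by \cite[Theorem 5.5]{Ruf10}, from the cyclic condition
\begin{equation}\label{eq:cycle}
\kappa_{i_1i_2}\circ\kappa_{i_2i_3}\circ\dots\circ\kappa_{i_\ell i_1}<\Id\qquad\text{for all }\ell\le N\text{ and all }i_1,\dots,i_\ell .
\end{equation}
The network function and its remaining data are also those of \cite{LSZ20}:
\begin{equation}\label{eq:V}
V(x,\hat x):=\max_i\sigma_i^{-1}(S_i(x_i,\hat x_i)),
\end{equation}
\[
\alpha:=\big(\max_i\alpha_i^{-1}\circ\sigma_i\big)^{-1},\qquad
\rho_{\mathrm{ext}}:=\max_i\sigma_i^{-1}\circ\rho_{\mathrm{ext}i},\qquad
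\psi:=\max_i\sigma_i^{-1}(\Lambda_i).
\]
We can now state the corrected theorem. The noises of different subsystems need not be independent.

\begin{theorem}\label{thm:main}
Let every $S_i$ be an SPSF of order $p\in[1,\infty]$, and let Assumption~\ref{as:sg} hold. If $p<\infty$, suppose also that every $\sigma_i^{-1}$ is concave. Then $\alpha(\Vert h(x)-\hat h(\hat x)\Vert)\le V(x,\hat x)$, and for all $x,\hat x,\hat\nu$ there is $\nu$ with
\begin{equation}\label{eq:main}
\Vert V^+\Vert_{L^p}\le N^{1/p}\,r,\qquad r:=\max\big\{\kappa(V(x,\hat x)),\rho_{\mathrm{ext}}(\Vert\hat\nu\Vert),\psi\big\}.
\end{equation}
In particular:
\begin{itemize}
\item[(i)] if $p=\infty$, then $V$ is an SSF of order $\infty$ from $\widehat\Sigma$ to $\Sigma$ with data $\alpha,\kappa,\rho_{\mathrm{ext}},\psi$;
\item[(ii)] if $p<\infty$ and $N^{1/p}\kappa<\Id$, then $V$ is an SSF of order $p$, with $\kappa,\rho_{\mathrm{ext}},\psi$ multiplied by $N^{1/p}$.
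\end{itemize}
\end{theorem}

\begin{remark}
In \cite{LSZ20}, $p=1$ and only $g=\max_i\sigma_i^{-1}$ is assumed concave. Under exactly these hypotheses one still has $\EE[V^+]\le g\big(\sum_i\sigma_i(r)\big)$. This follows from $V^+\le g(\sum_iS_i^+)$, Jensen's inequality, and the estimate \eqref{eq:local} in the Appendix, which uses no concavity.
\end{remark}

\subsection{A Class of Nonlinear Stochastic Systems}
We next show that case (i) covers the class of systems for which \cite{LSZ20} gives explicit constructions:
\begin{equation}\label{eq:class}
f(x,\nu,w,\varsigma)=Ax+E\varphi(Fx)+B\nu+Dw+R\varsigma,\qquad h(x)=Cx .
\end{equation}
Here $C\ne0$, the input $\nu$ is unconstrained, and the difference quotients of $\varphi:\R\to\R$ lie in $[0,b]$ with $0<b\le\infty$. Let $n,n_w,\hat m$ be the dimensions of $x,w,\hat\nu$. We consider two abstractions.
\begin{itemize}
\item[(R)] A reduced-order model of the form \eqref{eq:class}, with the same $\varphi$, whose matrices satisfy
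\begin{gather*}
AP=P\hat A-BQ,\qquad E=P\hat E-B(L_1-L_2),\qquad D=P\hat D-BH,\\
R=P\hat R,\qquad\hat F=FP,\qquad\hat C=CP
\end{gather*}
for some $P,Q,H,L_1,L_2$. Put $G=BL_1+E$, and fix any matrix $\tilde R$ of suitable size.
\item[(Q)] A quantized model $\hat f=\Pi\circ f$, $\hat h=h$, where $\Vert\Pi(z)-z\Vert\le\delta$ at every point $z$ to which $\Pi$ is applied. Put $P=I$ and $G=E$.
\end{itemize}

\begin{proposition}\label{prop:class}
In either case, suppose that $M\succ0$, $K$, $\pi>0$, and $0<\hat\kappa<1$ satisfy, with $A_K=A+BK$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}(1+2/\pi)A_K^TMA_K&A_K^TMG\\ G^TMA_K&(1+2/\pi)G^TMG\end{bmatrix}
\preceq\begin{bmatrix}\hat\kappa M&-F^T\\-F&2/b\end{bmatrix}.
\end{equation}
Fix $0<\theta<1-\hat\kappa$ and $\tilde\delta>0$, and put
\[
c_1=(1+\tilde\delta)(1+2\pi+1/\pi)/\theta,\qquad c_2=(1+1/\tilde\delta)(1+3\pi)/\theta .
\]
Then $S(x,\hat x)=(x-P\hat x)^TM(x-P\hat x)$ is an SPSF of order $\infty$ with
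\[
\alpha(s)=\frac{\lambda_{\min}(M)\,s^2}{n\lambda_{\max}(C^TC)},\qquad\kappa(s)=(\hat\kappa+\theta)s,\qquad
\rho_{\mathrm{int}}(s)=c_1n_w\Vert\sqrt MD\Vert_2^2\,s^2 .
\]
In case (R), $\rho_{\mathrm{ext}}(s)=c_2\hat m\Vert\sqrt M(B\tilde R-P\hat B)\Vert_2^2\,s^2$ and $\psi=0$. In case (Q), $\rho_{\mathrm{ext}}=0$ and $\psi=c_2n\lambda_{\max}(M)\delta^2$.
\end{proposition}

\begin{remark}
The constructions, interfaces, and constants come from \cite[Sections 5.1 and 6.3]{LSZ20}. What we add is that the estimate holds for every value of the noise. In case (R), we have corrected two apparent misprints: \cite[(5.8)]{LSZ20} has $B\tilde R-P\hat B$ in place of $G$ in the lower right block, and \cite[(5.9c)]{LSZ20} has $\hat B$ in place of $B$. The quantizer bound in (Q) is also assumed in \cite{LSZ20}. If $R\varsigma$ is unbounded, it requires an infinite grid, which Theorem~\ref{thm:main} allows.
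\end{remark}

\section{Counterexamples to the Original Statement}
In the notation of Section~\ref{sec:main}, Theorems 5.3 and 6.2 of \cite{LSZ20} assert the following.

\begin{claim}
Let each $S_i$ be an SPSF of order $1$, with an interface independent of $\hat w_i$. Form the gains by (a) for infinite abstractions and by (b) for finite ones. If \eqref{eq:cycle} holds, and the $\sigma_i$ satisfy Assumption~\ref{as:sg} with $\max_i\sigma_i^{-1}$ concave, then $V$ in \eqref{eq:V} is an SSF from $\widehat\Sigma$ to $\Sigma$.
\end{claim}

Throughout this section, $X_i=\R_{\ge0}$, $U_i=\hat U_i=\{0\}$, $S_i=|x_i-\hat x_i|$, and the variables $\varsigma_i(k)$ are mutually independent.

\subsection{Infinite Abstractions}
Let $W_i=\R_{\ge0}^{N-1}$ and
\begin{equation}\label{eq:net}
\Sigma_i:\quad x_i(k+1)=\varsigma_i(k)\max\{x_i(k),\Vert w_i(k)\Vert\},\qquad h_{ij}(x_i)=x_i\ \text{ for all }j.
\end{equation}
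Let $\widehat\Sigma_i$ be a copy of $\Sigma_i$. Both shared multiplicative noise and the use of a system as its own abstraction are within the scope of \cite{LSZ20}; see Remark 3.5 and Example 9.2 there.

\begin{theorem}\label{thm:inf}
Let $N\ge2$ and $e^{1-1/N}/N<c<1$. In \eqref{eq:net}, let $\varsigma_i=cN\xi_i^{N-1}$ with $\xi_i$ uniform on $[0,1]$. Then the hypotheses of the Claim hold with $\alpha_i=\sigma_i=\Id$, $\kappa_{ij}=c\,\Id$, $\rho_{\mathrm{ext}i}=0$, and $\psi_i=0$. However, there is no SSF from $\widehat\Sigma$ to $\Sigma$.
\end{theorem}

The example in the Introduction is the case $N=2$, $c=0.9$. For $N\ge3$ one may take $c=e/N$, whereas Theorem~\ref{thm:main} provides an SSF whenever $c<1/N$. Thus, for $p=1$, no other choice of network function can improve this uniform threshold on the gains by more than a factor $e$.

\begin{remark}
The factor $N^{1/p}$ in \eqref{eq:main} is optimal. Fix $p<\infty$ and $c,q\in(0,1)$. In \eqref{eq:net}, let $\varsigma_i=cq^{-1/p}$ with probability $q$, and $\varsigma_i=0$ otherwise. By \eqref{eq:lip} in the Appendix, each $S_i$ has order $p$ with $\kappa_{ij}=c\,\Id$. Take $\sigma_i=\Id$, $x=(1,\dots,1)$, and $\hat x=0$. Then $r=c$, while
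\[
\Vert V^+\Vert_{L^p}=c\Big(\frac{1-(1-q)^N}{q}\Big)^{1/p}\longrightarrow cN^{1/p}\qquad\text{as }q\to0.
\]
\end{remark}

\subsection{Finite Abstractions}
Here no coupling is needed. Let $N=2$, $W_i=\{0\}$, and
\begin{equation}\label{eq:net2}
\Sigma_i:\quad x_i(k+1)=\varsigma_i(k)x_i(k),\qquad h_{ii}(x_i)=x_i,\qquad h_{ij}\equiv0\ \text{ for }j\ne i,
\end{equation}
where $\varsigma_i=5/4$ with probability $2/5$ and $\varsigma_i=4/5$ with probability $3/5$. Let $\widehat\Sigma_i$ be the restriction of $\Sigma_i$ to $\hat X_i=\{0\}$.

\begin{theorem}\label{thm:fin}
For \eqref{eq:net2} and these finite abstractions, the hypotheses of the Claim hold with $\sigma_1=\sigma_2=\Id$. However, $V$ in \eqref{eq:V} is not an SSF for any choice of $\sigma_1,\sigma_2\in\Ki$.
\end{theorem}

The concrete state space in this example is unbounded. A bounded $V$ always satisfies \eqref{eq:decay} with $\psi=\sup V$, so in the bounded case the content of \cite[Theorem 6.2]{LSZ20} lies in the value of $\psi$ given in its proof. Section~\ref{sec:grid} shows that this value is also incorrect.

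\section{Case Studies}

\subsection{Grid Abstractions of Independent Subsystems}\label{sec:grid}
Take $N=1000$ uncoupled subsystems on $[0,1]$, with outputs as in \eqref{eq:net2} and dynamics $x_i(k+1)=\min\{1,\varsigma_i(k)x_i(k)\}$. The noises are independent, equal to $100$ with probability $1/200$ and to $0$ otherwise. Since $\EE[\varsigma_i]=1/2$, each subsystem is incrementally input-to-state stable in the sense of \cite{LSZ20}, via $|x_i-x_i'|$.

Let $\widehat\Sigma_i$ be obtained by rounding the next state down to a multiple of $0.01$, which is an instance of the construction in \cite[Section 6.1]{LSZ20}. Then $S_i=|x_i-\hat x_i|$ satisfies
\[
\EE[S_i^+]\le\tfrac12S_i+0.01=\tfrac23\big(\tfrac34S_i\big)+\tfrac13(0.03)\le\max\{\tfrac34S_i,\,0.03\}.
\]
Use (b) with $\mu_i=0$, $\rho_{\mathrm{int}i}=\Id/10$, $\bar\lambda=2\Id$, and $\tilde\delta_f=\sigma_i=\Id$. The network data claimed in \cite{LSZ20} are then $\alpha=\Id$, $\kappa=\frac34\Id$, and $\psi=0.06$.

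Start from $x_i=0.005$ and its grid point $\hat x_i=0$. After one step, the output error equals $1/2$ with probability
\[
1-(1-1/200)^{1000}>1-e^{-5}>0.99 .
\]
Hence $\EE[V^+]>0.49$, against the claimed bound $0.06$. With the claimed data, the formula \cite[(3.3)]{LSZ20} (for $\varepsilon=1/2$, $T_d=1$, $\hat\kappa=1/4$) would bound this probability by $1-0.99\cdot0.88<0.13$.

\subsection{Room Temperature Network}
Consider the ring of $1000$ rooms from \cite[Section 7.2]{LSZ20}. So that a finite grid meets the quantizer bound, we add a saturation onto the state set $[19,21]$:
\[
T_i^+=\mathrm{sat}\big((0.4-0.5\nu_i)T_i+0.1(T_{i-1}+T_{i+1})+25\nu_i-0.4+\varsigma_i\big),\qquad\nu_i\in[0,0.6].
\]
Quantize the state with error at most $\delta$, and let the abstract rooms exchange their states exactly, so that $\mu_i=0$. Put $\nu_i=\hat\nu_i$ and $e_i=T_i-\hat T_i$. Saturation does not increase distances, so for every value of the noise
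\[
|e_i^+|\le0.4|e_i|+0.2\Vert w_i-\hat w_i\Vert+\delta .
\]
Since $0.4/\sqrt{0.99}+0.2/\sqrt{0.91}+1/\sqrt{7.6}<1$, the function $S_i=e_i^2$ satisfies
\[
S_i^+\le\max\{0.99S_i,\;0.91\Vert w_i-\hat w_i\Vert^2,\;7.6\,\delta^2\}.
\]
These are the constants of \cite{LSZ20}, now at order $\infty$. Apply Theorem~\ref{thm:main}(i) with choice (a) and $\sigma_i=\Id$, and then Proposition~\ref{prop:traj}. If $\delta=0.005$ and $\hat T(0)$ is the quantized value of $T(0)$, then almost surely
\[
\sup_{k\ge0}\Vert T(k)-\hat T(k)\Vert\le\sqrt{7.6}\,\delta<0.014 .
\]
For the saturated model, this confirms and improves the guarantee stated in \cite{LSZ20}, namely an error of at most $0.5$ over $100$ steps with probability at least $0.98$.

\section{Discussion}
The $\max$ small-gain condition does not suffice to compose simulation functions whose decay is known only in expectation. It does suffice when the decay holds almost surely, and then the error bound involves no factor depending on the network size. For decay in $L^p$ and concave inverse scalings, the worst-case loss for the function \eqref{eq:V} is exactly $N^{1/p}$. The construction for general incrementally stable systems in \cite[Section 6.2]{LSZ20} gives only order $1$, and Section~\ref{sec:grid} shows that its size-independent network bound can fail. Our lower bounds use multiplicative noise, so better estimates may hold for restricted noise models.

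\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:traj}]
Write $V_k=V(x(k),\hat x(k))$. Condition on the states and inputs at time $k$, which are independent of $\varsigma(k)$. By \eqref{eq:decay} and $\kappa<\Id$, we have $V_{k+1}\le\max\{V_k,\rho_{\mathrm{ext}}(\bar\nu),\psi\}$ almost surely. Induction on $k$ and \eqref{eq:lower} give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x,\hat x,\hat\nu$ and put $v=V(x,\hat x)$. For every $j$ we have $S_j\le\sigma_j(v)$, and so
\[
\Vert h_j(x_j)-\hat h_j(\hat x_j)\Vert\le\alpha_j^{-1}(\sigma_j(v)).
\]
For the external outputs, this gives $\alpha(\Vert h(x)-\hat h(\hat x)\Vert)\le v$. For the internal ones, together with \eqref{eq:mu}, it gives $\Vert w_i-\hat w_i\Vert\le\max_{j\ne i}\alpha_j^{-1}(\sigma_j(v))+\mu_i$. Choose each $\nu_i$ as in Definition~\ref{def:spsf}. By \eqref{eq:decay}, \eqref{eq:chi}, and the definition of $r$,
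\begin{equation}\label{eq:local}
\Vert S_i^+\Vert_{L^p}\le\max\Big\{\max_j\kappa_{ij}(\sigma_j(v)),\ \rho_{\mathrm{ext}i}(\Vert\hat\nu\Vert),\ \Lambda_i\Big\}\le\sigma_i(r).
\end{equation}
If $p=\infty$ or $r=0$, this says that $V^+\le r$ almost surely, and we are done.

Otherwise, let $s\mapsto a_is+b_i$ be a supporting line of the concave function $\sigma_i^{-1}$ at $\sigma_i(r)>0$. It lies above $\sigma_i^{-1}\ge0$ on $\R_{\ge0}$, so $a_i,b_i\ge0$. The triangle inequality gives $\Vert\sigma_i^{-1}(S_i^+)\Vert_{L^p}\le a_i\sigma_i(r)+b_i=r$. Hence $\EE[(V^+)^p]\le\sum_i\EE\big[\sigma_i^{-1}(S_i^+)^p\big]\le Nr^p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Write $|z|_M=\Vert\sqrt Mz\Vert_2$, $e=x-P\hat x$, and $q=\varphi(Fx)-\varphi(FP\hat x)$, so that $S=|e|_M^2$. The output error is $Ce$, and $\Vert Ce\Vert^2\le\lambda_{\max}(C^TC)S/\lambda_{\min}(M)$. This proves \eqref{eq:lower}. Use the interface
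\begin{align*}
\nu&=Ke+Q\hat x+\tilde R\hat\nu+H\hat w+L_1\varphi(Fx)-L_2\varphi(FP\hat x)&&\text{in case (R)},\\
\nu&=Ke+\hat\nu&&\text{in case (Q)}.
\end{align*}
Substitution cancels the additive noise and gives
\[
e^+=z+u+d,\qquad z=A_Ke+Gq,\qquad u=D(w-\hat w).
\]
In case (R), $d=(B\tilde R-P\hat B)\hat\nu$. In case (Q), $d$ is the quantization error, so $\Vert d\Vert\le\delta$.

The slope restriction gives $q(Fe-q/b)\ge0$. Evaluating \eqref{eq:lmi} at the vector $(e,q)$ therefore yields
\[
(1+1/\pi)|z|_M^2\le|z|_M^2+\tfrac2\pi\big(|A_Ke|_M^2+|Gq|_M^2\big)\le\hat\kappa S-2q(Fe-q/b)\le\hat\kappa S .
\]
Expand $|z+u+d|_M^2$ and use $2\zeta^TM\zeta'\le t^{-1}|\zeta|_M^2+t|\zeta'|_M^2$, with $t=2\pi$ for the pairs $(z,u)$ and $(z,d)$, and $t=\pi$ for $(u,d)$. We obtain
\[
S^+\le\hat\kappa S+\beta_1+\beta_2,\qquad\beta_1=(1+2\pi+1/\pi)|u|_M^2,\quad\beta_2=(1+3\pi)|d|_M^2 .
\]
If $\beta_1+\beta_2\le\theta S$, then $S^+\le(\hat\kappa+\theta)S$. Otherwise, since $\hat\kappa+\theta<1$,
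\[
S^+\le\frac{\beta_1+\beta_2}{\theta}\le\frac{\max\{(1+\tilde\delta)\beta_1,(1+1/\tilde\delta)\beta_2\}}{\theta}=\max\{c_1|u|_M^2,c_2|d|_M^2\}.
\]
The inequality $\Vert\zeta\Vert_2^2\le\ell\Vert\zeta\Vert^2$ for $\zeta\in\R^\ell$ now gives the stated $\rho_{\mathrm{int}},\rho_{\mathrm{ext}},\psi$. Every step holds for every value of the noise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
The maximum is $1$-Lipschitz in the infinity norm, so for any nonnegative noise in \eqref{eq:net},
\begin{equation}\label{eq:lip}
S_i^+\le\varsigma_i\max\{S_i,\Vert w_i-\hat w_i\Vert\}.
\end{equation}
Here $\EE[\varsigma_i]=c$, so $S_i$ is an SPSF with $\alpha_i=\Id$, $\kappa_i=\rho_{\mathrm{int}i}=c\,\Id$, $\rho_{\mathrm{ext}i}=0$, and $\psi_i=0$. All gains equal $c\,\Id<\Id$, and the hypotheses of the Claim hold with $\sigma_i=\Id$.

Start $\widehat\Sigma$ at $0$, where it remains. The output error $m_k=\Vert x(k)\Vert$ then satisfies
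\[
m_k=m_0Z_0\cdots Z_{k-1},\qquad Z_t=\max_i\varsigma_i(t).
\]
Since $(\max_i\xi_i)^N$ is uniform on $[0,1]$, we have $\EE[\log\max_i\xi_i]=-1/N$. Hence
\[
\EE[\log Z_t]=\log(cN)-\frac{N-1}{N}>0 .
\]
By the strong law of large numbers, the products $Z_0\cdots Z_{k-1}$ tend to infinity almost surely. They are almost surely positive, so their infimum over $k$ is almost surely positive too.

Suppose that $\tilde V$ is an SSF with data $\tilde\alpha,\tilde\kappa,\tilde\rho_{\mathrm{ext}},\tilde\psi$. Let $\tilde V_k=\tilde V(x(k),0)$, and let $\tau$ be the first $k$ with $\tilde\alpha(m_k)\le\tilde\psi$. By the previous paragraph, we can fix $x(0)$ so large that $\mathbb P(\tau=\infty)>0$. On $\{k<\tau\}$ we have $\tilde V_k\ge\tilde\alpha(m_k)>\tilde\psi$. As $\hat\nu=0$, on this event
\[
\EE[\tilde V_{k+1}\mid x(0),\dots,x(k)]\le\max\{\tilde\kappa(\tilde V_k),\tilde\psi\}\le\tilde V_k .
\]
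Thus $\EE[\tilde V_{\min\{k,\tau\}}]\le\tilde V_0<\infty$ for all $k$. But $\tilde V_k\ge\tilde\alpha(m_k)\to\infty$ almost surely on $\{\tau=\infty\}$, which contradicts Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
We have $\EE[S_i^+]=\frac{49}{50}S_i$. So $S_i$ is an SPSF with $\alpha_i=\Id$, $\kappa_i=\frac{49}{50}\Id$, $\rho_{\mathrm{int}i}=\Id/10$, $\rho_{\mathrm{ext}i}=0$, and $\psi_i=0$. Choice (b) with $\bar\lambda=2\Id$ and $\tilde\delta_f=\Id$ gives $\kappa_{12}=\kappa_{21}=\frac25\Id$. The hypotheses of the Claim therefore hold with $\sigma_i=\Id$.

Now let $\sigma_1,\sigma_2\in\Ki$ be arbitrary, and put $g_n=\sigma_1^{-1}((5/4)^n)$, so that $g_n$ increases to infinity. At the state $x_1=(5/4)^n$, $x_2=\sigma_2(g_n)$, we have $V=g_n$. There are three cases:
\begin{itemize}
\item with probability $10/25$, $\varsigma_1=5/4$, and $V^+\ge g_{n+1}$;
\item with probability $6/25$, $\varsigma_1=4/5$ and $\varsigma_2=5/4$, and $V^+\ge g_n$;
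\item with probability $9/25$, $\varsigma_1=\varsigma_2=4/5$, and $V^+\ge g_{n-1}$.
\end{itemize}
If $V$ were an SSF with constant $\tilde\psi$, then $\EE[V^+]\le g_n$ whenever $g_n\ge\tilde\psi$. This gives
\[
g_{n+1}-g_n\le\tfrac9{10}(g_n-g_{n-1})\qquad\text{for all large }n .
\]
The sequence $g_n$ would then be bounded, a contradiction.
\end{proof}

\end{document}
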